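# A superlinearly convergent Newton method in function space for unregularized total variation denoising

Claude

*Autonomous unpublished manuscript*

A Newton method is proposed for the Rudin–Osher–Fatemi model, a variational inequality of the second kind. On boxes in dimensions two to seven, and for every continuously differentiable datum, it converges R-superlinearly to the solution of the problem without regularization or discretization. The rate is R-quadratic for $C^{1,1}$ data. Neither strict complementarity nor any other nondegeneracy condition is required. The method solves one regularized problem, with a sufficiently large parameter that does not depend on the accuracy. It then corrects the contours of that solution by Newton's method and recovers the grey values from a one-dimensional convex problem, which is assumed to be solved exactly. For $C^{1,\theta}$ data, accuracy $\epsilon$ in the maximum norm costs $O(\log\log(1/\epsilon))$ linear problems and one such one-dimensional problem, uniformly on bounded sets of data.

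*Keywords:* Variational inequalities of the second kind; total variation; Newton methods in function space; prescribed mean curvature.

## 1. Introduction

Many free boundary problems lead to a variational inequality of the second kind,

$$a(y,v-y)+\phi(v)-\phi(y)\ge\langle \ell,v-y\rangle\quad\text{for all } v, \tag{1.1}$$

with a coercive bilinear form $a$ and a convex, non-differentiable functional $\phi$. Such problems are particularly hard to solve when $\phi$ acts on the gradient. The standard example is the Rudin–Osher–Fatemi (ROF) model [25], where $a$ is the $L^2$ inner product and $\phi$ is the total variation. Even for smooth data, its solution may have infinitely many plateaus, and strict complementarity may fail on a set of positive measure.

First order methods for this model come with algebraic rates [8]. The Newton methods of [9, 21] converge superlinearly after smoothing and discretization. In function space, semismoothness requires a gap between two norms [18], which the problem does not offer. Hintermüller and Kunisch [19] obtained such a gap by regularizing the pre-dual problem. De los Reyes and Hintermüller [12] developed dual regularization into a general framework for (1.1), and proposed the ROF problem in $BV$ as an extension [12, Section 7]. Their method converges locally superlinearly for each fixed regularization parameter $\gamma$. Its limit, however, is the regularized solution. The original problem is reached only as $\gamma\to\infty$, and the number of steps needed for this is not estimated.

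More recent superlinear convergence results concern discretized problems [3, 15], and [3] again identifies the norm gap as the obstruction in function space. The interior point bounds in [23] grow with the number of unknowns. Conditional gradient methods for related total variation problems do work in function space. They converge sublinearly in general [11], and linearly under structural and stability assumptions on the level sets of the solution [10].

In this paper we obtain superlinear convergence to the exact solution $\bar y$. Let the domain be a box in $\mathbb R^d$ with $2\le d\le7$. For every $C^1$ datum we construct iterates $y^{(k)}$ which converge R-superlinearly in energy and in the maximum norm. For $C^{1,\theta}$ data, $0<\theta\le1$, they satisfy

$$\|y^{(k)}-\bar y\|_{L^\infty}\le C\,2^{-(1+\theta)^k}. \tag{1.2}$$

The iterate $y^{(k)}$ costs a fixed number of Newton steps for one regularized problem, $k$ further linear problems, and the exact solution of one convex problem in a single space variable. Nothing is assumed about $\bar y$ or its free boundary, and no initial guess is needed. We know of no earlier superlinear convergence result for the ROF problem without regularization, discretization or a nondegeneracy condition.

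The key observation is that a connected stable hypersurface can be degenerate in only one direction, and that this direction changes the enclosed volume. We therefore move each steep contour of the regularized solution to a surface of prescribed mean curvature while keeping its volume fixed. This is a uniformly well-posed equation. Once $\gamma$ exceeds a fixed threshold, its solutions include every level surface of $\bar y$. It remains to select the right surfaces and assign grey values to them. This selection contains all the nonsmoothness of the problem, and it is one-dimensional.

Several ingredients are known. Estimates for graphs of prescribed mean curvature like those in Section 3 go back to Schoen and Yau [26]; see also [14], and [1, 27] for the Lipschitz regularity of minimal foliations. Constant mean curvature families near a stable surface are a standard tool in geometry [5]. The decomposition of the ROF model into level set problems is classical [6, 7]. Changes of grey values on level set components were used in [13], and shape Newton methods in imaging in [20]. The contribution here is the exact reduction at finite $\gamma$, uniform in the data, and the convergence theorem that follows from it.

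Section 2 states the problem and its dual. Section 3 derives estimates for the regularized problems that are independent of $\gamma$. The algorithm and the main result, Theorem 4.5, are in Section 4. Section 5 treats degenerate data and deblurring, and Section 6 lists what remains open.

## 2. Problem statement and duality

Let $\Omega=(0,l_1)\times\dots\times(0,l_d)$ with $2\le d\le7$, let $\alpha>0$, and let $g\in C^1(\bar\Omega)$. We study the problem

$$\text{minimize}\quad J(y):=\frac12\|y-g\|_{L^2}^2+\alpha\int|Dy|\quad\text{over } y\in BV(\Omega)\cap L^2(\Omega). \tag{P}$$

It has a unique solution $\bar y$, and $J(y)-J(\bar y)\ge\frac12\|y-\bar y\|_{L^2}^2$. After dividing $y$ and $g$ by $\alpha$ we may assume $\alpha=1$.

Fix $\Lambda\ge1$ and a concave nondecreasing function $\omega$, with $\omega(t)\ge t$ and $\omega(0+)=0$, such that

$$|g|\le\Lambda,\qquad|\nabla g|\le\Lambda,\qquad|\nabla g(x)-\nabla g(x')|\le\omega(|x-x'|)\quad\text{in }\bar\Omega. \tag{2.1}$$

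Throughout, $C$ and $c$ denote positive constants that depend only on $\Omega$, $\Lambda$ and $\omega$.

We extend all functions by even reflection to the torus $\mathbb T=\prod_i\mathbb R/2l_i\mathbb Z$. The hypersurfaces $\{x_i=0\}$ and $\{x_i=l_i\}$ are called *mirrors*. Reflection multiplies $J$ by $2^d$, and the minimizer on $\mathbb T$ is even by uniqueness. Hence we may work on $\mathbb T$, and integrals are over $\mathbb T$ unless indicated otherwise. The extended datum is Lipschitz, but its normal derivative may jump across a mirror.

The Fenchel pre-dual of (P) is

$$\text{maximize}\quad D(p):=\frac12\|g\|_{L^2}^2-\frac12\|g+\operatorname{div}p\|_{L^2}^2\quad\text{subject to } |p|\le1. \tag{DP}$$

For every feasible Lipschitz field $p$, integration by parts gives

$$J(y)-D(p)=\int\big(|Dy|-p\cdot Dy\big)+\frac12\|y-g-\operatorname{div}p\|_{L^2}^2\ge0. \tag{2.2}$$

For a set $E\subset\mathbb T$ and a level $\tau\in\mathbb R$, let

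$$J_\tau(E):=\operatorname{Per}(E)+\int_E(\tau-g)\,dx.$$

Put $R:=2\Lambda$. Given a jointly measurable family of sets $E_\tau$, not necessarily nested, define

$$y:=-R+\int_{-R}^R\mathbf 1_{E_\tau}\,d\tau. \tag{2.3}$$

Then

$$J(y)\le\frac12\|R+g\|_{L^2}^2+\int_{-R}^RJ_\tau(E_\tau)\,d\tau. \tag{2.4}$$

Indeed, $\int|Dy|\le\int\operatorname{Per}(E_\tau)\,d\tau$. Moreover, since $\tau-g(x)$ increases with $\tau$,

$$\int_{-R}^{y(x)}(\tau-g(x))\,d\tau\le\int_{-R}^R\mathbf 1_{E_\tau}(x)(\tau-g(x))\,d\tau .$$

By the coarea formula, equality holds in (2.4) if $E_\tau=\{y>\tau\}$.

We use three standard facts on perimeter; see [24, Chapters 21, 26 and 28] and [17, Chapter 17]. A set $E\subset\mathbb R^n$ is a *$\mu$-minimizer* if $\operatorname{Per}(E;B)\le\operatorname{Per}(E';B)+\mu|E\triangle E'|$ for all balls $B$ and all $E'$ with $E\triangle E'\Subset B$. Its boundary is understood as the support of its perimeter measure.

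**(F1)** For $n\le7$ the boundary of a $\mu$-minimizer is a $C^{1,\sigma}$ hypersurface, for some $\sigma>0$. For $n=8$ this holds outside a discrete set. Both statements are local.

**(F2)** If $E_j$ are $\mu_j$-minimizers with $\mu_j\to0$ and $0\in\partial E_j$, then a subsequence converges in $L^1_{\rm loc}$ to a $0$-minimizer $E$ with $0\in\partial E$. If $E$ is a half-space, the boundaries converge locally as $C^1$ graphs.

**(F3)** A $0$-minimizer $E$ with $0\in\partial E$ has a blow-down limit which is a $0$-minimizing cone. If this cone is a half-space, then so is $E$.

## 3. Regularized problems

We regularize (DP) by adding $\gamma^{-1}\int\sqrt{1-|p|^2}\,dx$ to its objective, where $\gamma\ge1$. On the primal side this replaces $|\nabla y|$ by $\sqrt{\gamma^{-2}+|\nabla y|^2}$. The optimality condition for the regularized primal variable $u$ is $u-\operatorname{div}p=g$, where

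$$\nu:=(1+\gamma^2|\nabla u|^2)^{-1/2},\qquad p:=\gamma\nu\nabla u. \tag{3.1}$$

Since $|p|^2+\nu^2=1$, the function $\nu$ measures the slack in the dual constraint. An approximate solution is enough for our purpose.

DEFINITION 3.1 An even function $u\in C^\infty(\mathbb T)$ is a *regularized solution* if $\tilde g:=u-\operatorname{div}p$, with $p$ from (3.1), satisfies $|\tilde g-g|\le1/\gamma$ and $|\nabla\tilde g|\le2\Lambda$.

LEMMA 3.2 Every regularized solution satisfies

$$|u|\le2\Lambda,\qquad|\nabla u|\le2\Lambda,\qquad\tfrac12\|u-\bar y\|_{L^2}^2\le J(u)-D(p)\le C/\gamma. \tag{3.2}$$

A regularized solution can be computed from the initial value $0$ by $N(\gamma)$ Newton steps, where $N(\gamma)$ depends only on $\gamma$, $\Omega$ and $\Lambda$.

*Proof.* At a maximum of $u$ we have $\operatorname{div}p\le0$, so $u\le\tilde g\le2\Lambda$ there. Minima are treated in the same way. At a maximum of $u(\cdot+a)-u$ the two gradients agree and the Hessians are ordered. Hence this maximum is at most $\max(\tilde g(\cdot+a)-\tilde g)\le2\Lambda|a|$. The last part of (3.2) follows from (2.2), because $|\nabla u|(1-|p|)\le|\nabla u|\nu^2\le1/\gamma$.

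Mollify $g$ to obtain a smooth even function $g_0$ with $|g_0-g|\le1/(2\gamma)$ and $|\nabla g_0|\le\Lambda$. The operator $\mathcal R(u):=u-\operatorname{div}p$ is smooth from $C^{3,1/2}(\mathbb T)$ to $C^{1,1/2}(\mathbb T)$. Consider the equations $\mathcal R(u)=sg_0$ for $s\in[0,1]$. In the rest of this proof, bounds may depend on $\gamma$.

The gradient bound above makes these equations uniformly elliptic. The De Giorgi–Nash and Schauder estimates then bound their solutions in $C^{3,1/2}$. At a solution, $\mathcal R'(u)$ has the form $I-\operatorname{div}(M\nabla\,\cdot)$ with $M$ uniformly positive definite, so its inverse is uniformly bounded. The continuity method yields a path of solutions that starts at $0$ and is Lipschitz in $s$. Along this path, a Newton step halves the error in a ball of uniform radius.

Consequently, one Newton step for each of sufficiently many equidistant values of $s$, followed by a bounded number of steps at $s=1$, gives $\|\mathcal R(u)-g_0\|_{C^1}\le1/(2\gamma)$. All iterates are smooth and even. □

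From now on $u$ is a regularized solution, and $\Sigma\subset\mathbb R^{d+1}$ is the graph of the periodic function $\gamma u$. A hypersurface is called *uniformly* $C^{2,1/2}$ if each of its points has a neighborhood in it that is a graph, of $C^{2,1/2}$ norm at most $C$, over a ball of radius $c$ in the tangent plane. The next result adapts the estimates of [14, 26].

THEOREM 3.3 Independently of $\gamma$, the graph $\Sigma$ is uniformly $C^{2,1/2}$, and

$$|\nabla_\Sigma\nu|\le C\nu,\qquad|\nabla\nu|\le C,\qquad|\nabla p|\le C. \tag{3.3}$$

*Proof.* Let $h:=\operatorname{div}p=u-\tilde g$, so that $|h|,|\nabla h|\le4\Lambda$. The upward unit normal of $\Sigma$ is $(-p,\nu)$, and its mean curvature is $-h$. With $A$ denoting the second fundamental form, the vertical component of the Jacobi equation for the normal reads

$$\Delta_\Sigma\nu+(|A|^2+p\cdot\nabla h)\,\nu=0. \tag{3.4}$$

Extend $(-p,\nu)$ to $\mathbb R^{d+1}$ independently of the last variable. This unit field has divergence $-h$. By the divergence theorem, the subgraph of $\gamma u$ is therefore a $4\Lambda$-minimizer.

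We claim that $|A|\le C$. Otherwise there is a sequence of such graphs with $m_j:=\max|A_j|\to\infty$. Move a maximum point to the origin and dilate by $m_j$. By (F2), a subsequence of the subgraphs converges to a $0$-minimizer $E$. Its indicator is nonincreasing in the last variable, and so is that of a blow-down cone $E_\infty$.

For $d\le6$, the cone $E_\infty$ is a half-space by (F1). For $d=7$, its boundary is smooth away from the vertex. Its link is connected, since any two closed minimal hypersurfaces of a sphere intersect. The vertical component of its normal is nonnegative and homogeneous of degree zero. By (3.4) with $h=0$, it is superharmonic on the link, hence constant. If the constant is positive, (3.4) gives $A=0$. If it is zero, the cone is invariant under vertical translations, so the vertex cannot be an isolated singularity. In both cases $E_\infty$ is a half-space.

By (F3) and (F2), the dilated graphs converge locally in $C^1$ to a hyperplane. Their curvatures are bounded by $1$, and their mean curvatures tend to zero in $C^{0,1}$. Schauder estimates give convergence in $C^2$. This contradicts $|A|=1$ at the origin and proves the claim.

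Since $h$ is Lipschitz, Schauder estimates now show that $\Sigma$ is uniformly $C^{2,1/2}$. The potential in (3.4) is bounded and $\nu>0$. Hence the Harnack inequality and the interior gradient estimate [16, Theorems 8.20 and 8.32] give $|\nabla_\Sigma\nu|\le C\nu$. The second bound in (3.3) follows from

$$|\nabla_\Sigma\nu|^2=|\nabla\nu|^2-(p\cdot\nabla\nu)^2\ge\nu^2|\nabla\nu|^2.$$

Finally, $-\nabla p$ is the matrix of the shape operator in the coordinates $x$, so $\operatorname{tr}((\nabla p)^2)=|A|^2$. By (3.1), $\partial_jp_i-\partial_ip_j=(p_i\partial_j\nu-p_j\partial_i\nu)/\nu$. Therefore

$$|\nabla p|^2=|A|^2+\frac{|p|^2|\nabla\nu|^2-(p\cdot\nabla\nu)^2}{\nu^2}\le|A|^2+\frac{|\nabla_\Sigma\nu|^2}{\nu^2}\le C.\qquad\square$$

COROLLARY 3.4 We have $|\bar y|,|\nabla\bar y|\le2\Lambda$ and $\|u-\bar y\|_{L^\infty}\le C\gamma^{-1/(d+2)}$. Problem (DP) has a solution $\bar p$ with $|\nabla\bar p|\le C$ and $\operatorname{div}\bar p=\bar y-g$. For every $\tau$, the set $\bar E_\tau:=\{\bar y>\tau\}$ satisfies

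$$J_\tau(E)-J_\tau(\bar E_\tau)\ge\int_{E\triangle\bar E_\tau}|\bar y-\tau|\,dx\quad\text{for all } E. \tag{3.5}$$

After modification on a null set, $\bar E_\tau$ has a $C^2$ boundary with inner normal $\bar p$, on which $\bar y=\tau$. The curvature, the area and the intrinsic diameter of each boundary component are at most $C$.

*Proof.* The statements on $\bar y$ follow from (3.2) and interpolation between the $L^2$ and Lipschitz bounds. By (3.3), the fields $p$ converge uniformly along a sequence $\gamma\to\infty$ to some $\bar p$. By (3.2), $\operatorname{div}\bar p=\bar y-g$ and $D(\bar p)=J(\bar y)$.

For every set $E$,

$$\operatorname{Per}(E)\ge-\int_E\operatorname{div}\bar p\,dx=\int_E(g-\bar y)\,dx. \tag{3.6}$$

By (2.2) and the coarea formula, equality holds for $E=\bar E_\tau$ and almost every $\tau$. Lower semicontinuity along levels decreasing to $\tau$ extends this to every $\tau$. Thus $J_\tau(E)\ge\int_E(\tau-\bar y)\,dx$, with equality for $\bar E_\tau$. This gives (3.5).

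In particular, $\bar E_\tau$ minimizes $J_\tau$. Its boundary is $C^2$ by (F1) and Schauder theory, and $\bar y=\tau$ on it by continuity. Equality in (3.6) shows that the inner normal is $\bar p$. This bounds the curvature, and (3.6) bounds the area. Intrinsic balls of a fixed small radius then have area at least $c$, so a covering argument bounds the diameters. □

The Lipschitz continuity of $\bar y$ is known [6]. A Lipschitz dual solution is a common hypothesis in finite element analysis, and it need not exist for discontinuous data [2, 4].

Set

$$\delta:=\gamma^{-1/(2d+3)}.$$

A *contour* is a connected component of a level set $\{u=z\}\subset\mathbb T$. It is *steep* if $\nu<2\delta$ at one of its points. From here on we assume $\gamma\ge\gamma_0$. The threshold $\gamma_0$ depends only on $\Omega$, $\Lambda$ and $\omega$, and will be enlarged finitely many times.

LEMMA 3.5 There is a constant $r>0$ such that every steep contour $\Gamma\subset\{u=z\}$ has the following properties.

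(i) $\Gamma$ is a smooth closed hypersurface with unit normal $n=p/|p|$, and $\nu\le C\delta$ on $\Gamma$. It is uniformly $C^{2,1/2}$, and its area and intrinsic diameter are at most $C$.

(ii) The map $(x,t)\mapsto x+tn(x)$ is a diffeomorphism from $\Gamma\times(-2r,2r)$ onto the $2r$-neighborhood of $\Gamma$. There, $|p(x+tn(x))-n(x)|\le1/4$, so $u-z$ has the sign of $t$. We call the image of $\Gamma\times(-r,r)$ the *tube* $T_\Gamma$, and the images of the sets $\{x\}\times(-r,r)$ *normal segments*.

(iii) Let $E$ have a $C^1$ boundary whose inner normal $n_E$ satisfies $|n_E-p|\le1/4$. Then each normal segment meets $\partial E$ at most once, and it enters $E$ there.

(iv) A normal segment that meets a mirror is contained in it. In particular, $t\mapsto g(x+tn(x))$ is $C^1$ on $(-r,r)$, and its derivative has modulus of continuity $\omega$.

*Proof.* (i) By (3.3), $Z:=\{u=z,\ \nu<3/4\}$ is a hypersurface of bounded curvature. Let $\zeta_s$ increase linearly from $0$ to $1$ on $[z,z+s]$ and be constant on either side. The coarea formula gives

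$$\frac1s\int_z^{z+s}\int_{\{u=z'\}}|p|\,d\sigma\,dz'=-\int\zeta_s(u)\operatorname{div}p\,dx\le C.$$

Letting $s\to0$ shows that $Z$ has area at most $C$.

Let $Z_0$ be the component of $\{u=z,\ \nu\le1/2\}$ through a point of $\Gamma$ at which $\nu<2\delta$. Since $\nu$ is Lipschitz, the intrinsic balls of $Z$ with a fixed small radius and center in $Z_0$ have area at least $c$. By a covering argument, any two points of $Z_0$ are joined in $Z$ by a path of length at most $C$. Such a path lifts to a horizontal path of the same length in $\Sigma$. The first bound in (3.3) now gives $\nu\le C\delta<1/2$ on $Z_0$.

Thus $Z_0$ is open and closed in $\{u=z\}$, and $Z_0=\Gamma$. It is uniformly $C^{2,1/2}$ because it is a uniformly transversal slice of $\Sigma$.

(ii) By (3.3) and (i), $|p-n(x)|\le1/4$ in a ball of fixed radius about each $x\in\Gamma$. In this ball $u$ increases strictly in the direction $n(x)$. In a smaller ball of fixed radius, the whole level set is therefore a single graph of bounded curvature. This gives (ii) for small $r$. We also require $r<\min_il_i$ and $4r|\nabla_\Gamma n|\le1$.

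(iii) At every intersection $|n_E-n|\le1/2$, so the segment enters $E$ transversally. It cannot enter twice without leaving.

(iv) Suppose $x'=x+tn(x)$ lies on a mirror, with $|t|<r$. By (ii), $x$ is the unique point of $\{u=z\}$ nearest to $x'$. Reflection in the mirror preserves $u$ and fixes $x'$, so it fixes $x$. Hence $x$ lies on the mirror, and $n(x)$ is tangent to it because $u$ is even. Each normal segment thus lies in a single reflected copy of $\bar\Omega$, where (2.1) applies. □

## 4. Newton method

### 4.1 The algorithm

Let $\Gamma\subset\{u=z\}$ be a steep contour and let $\xi\in C^1(\Gamma)$ with $|\xi|<r$. We write $\Gamma_\xi:=\{x+\xi(x)n(x):x\in\Gamma\}$, and we denote its area by $|\Gamma_\xi|$. The signed indicator of the region between $\Gamma$ and $\Gamma_\xi$ is

$$\chi_\xi:=\mathbf 1_{\{t>0\}}-\mathbf 1_{\{t>\xi(x)\}}\quad\text{in }T_\Gamma,\qquad\chi_\xi:=0\quad\text{elsewhere}.$$

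Define

$$V_\Gamma(\xi):=\int\chi_\xi\,dx,\qquad W_\Gamma(\xi):=|\Gamma_\xi|+\int g\chi_\xi\,dx.$$

We apply Newton's method to the following equation for $X=(\xi,\lambda)$, where $\lambda\in\mathbb R$:

$$G_\Gamma(X):=\big(W_\Gamma'(\xi)-\lambda V_\Gamma'(\xi),\ V_\Gamma(\xi)\big)=0. \tag{4.1}$$

It says that the sum of $g$ and the mean curvature is constant on $\Gamma_\xi$, and that the volume is unchanged. No regularization term appears in it.

We regard $G_\Gamma$ as a map from a subset of $C^{1,1/2}(\Gamma)\times\mathbb R$ into $\mathcal Z\times\mathbb R$. Here $\mathcal Z$ is the space of functionals $\zeta\mapsto\int_\Gamma(a\cdot\nabla\zeta+b\zeta)\,d\sigma$, normed by the infimum of $\|a\|_{C^{0,1/2}}+\|b\|_{L^\infty}$ over all representations.

Next we describe the one-dimensional problem. By Lemma 3.5(ii), the levels near $z$ meet $T_\Gamma$ in graphs over $\Gamma$, and these are again steep contours. The steep contours therefore form a one-dimensional Hausdorff manifold with local coordinate $u$. Each component of this manifold is mapped by $u$ homeomorphically onto an open interval. Only finitely many components contain contours that meet the compact set $\{\nu\le\delta\}$. In each of them, take the smallest closed interval of levels that includes all such contours. We obtain disjoint compact *bands*

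$$B_i=\bigcup_{z\in[a_i,b_i]}\Gamma_{i,z},\qquad i=1,\dots,m,$$

which consist of steep contours and cover $\{\nu\le\delta\}$. The bands are the edges of a finite graph. Its *vertices* are the components of $\mathbb T\setminus\bigcup_iB_i$.

Let $\mathcal C$ be the convex cone of functions $\varphi$ with the following two properties. First, $\varphi$ is constant on each vertex. Second, $\varphi=\varphi_i(u)$ on $B_i$, where $\varphi_i:\mathbb R\to\mathbb R$ is nondecreasing and takes the values of the two adjacent vertices on $(-\infty,a_i)$ and $(b_i,\infty)$, respectively. Given functions $\xi^{(k)}_\Gamma$, put $w^{(k)}(\Gamma):=W_\Gamma(\xi_\Gamma^{(k)})$ and consider

$$\text{minimize}\quad\frac12\|\varphi-g\|_{L^2}^2+\sum_{i=1}^m\int_{[a_i,b_i]}w^{(k)}(\Gamma_{i,z})\,d\varphi_i(z)\quad\text{over }\varphi\in\mathcal C. \tag{$P_k$}$$

By the coarea formula, this is a weighted monotone least squares problem for functions of the single variable $z$.

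A set $F$ is *admissible* if $\mathbf 1_F\in\mathcal C$. Equivalently, up to a null set, its boundary consists of finitely many contours of the bands and has inner normal $p/|p|$. By Lemma 3.5(iii), $F\cap T_\Gamma=\{t>0\}$ for each contour $\Gamma\subset\partial F$. These contours are therefore at mutual distance at least $r$, and there are at most $C$ of them.

Given $\xi_\Gamma\in C^1(\Gamma)$ with $|\xi_\Gamma|<r/2$, we may thus define a set $F[\xi]$ by $\mathbf 1_{F[\xi]}:=\mathbf 1_F-\sum_{\Gamma\subset\partial F}\chi_{\xi_\Gamma}$. It satisfies

$$J_\tau(F[\xi])=\sum_{\Gamma\subset\partial F}\big(W_\Gamma(\xi_\Gamma)-\tau V_\Gamma(\xi_\Gamma)\big)+\int_F(\tau-g)\,dx. \tag{4.2}$$

CONTOUR NEWTON ALGORITHM.

(i) Compute a regularized solution $u$ and its bands. On each contour $\Gamma\subset\{u=z\}$ of the bands, set $X_\Gamma^{(0)}:=(0,z)$.

(ii) For $k=0,1,\dots$, compute $X_\Gamma^{(k+1)}=(\xi_\Gamma^{(k+1)},\lambda_\Gamma^{(k+1)})$ on these contours from

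$$G_\Gamma'(X_\Gamma^{(k)})\,(X_\Gamma^{(k+1)}-X_\Gamma^{(k)})=-G_\Gamma(X_\Gamma^{(k)}). \tag{4.3}$$

(iii) To obtain the iterate $y^{(k)}$, compute the solution $\varphi^{(k)}$ of $(P_k)$. Set $F_\tau^{(k)}:=\{\varphi^{(k)}>\tau\}$ and $E_\tau^{(k)}:=F_\tau^{(k)}[\xi^{(k)}]$, and define $y^{(k)}$ by (2.3).

Each step (4.3) is one linear problem on the union of the bands, and it decouples into elliptic problems on the contours. Step (iii) does not feed back into step (ii), so it is needed only for the last $k$. All constructions commute with the reflections, so $y^{(k)}$ is even.

### 4.2 Convergence on the contours

We first show that the linear problems are uniformly well-posed.

LEMMA 4.1 Let $\Gamma\subset\{u=z\}$ be steep and let $X^{(0)}=(0,z)$. Then

$$\|G_\Gamma(X^{(0)})\|\le C\delta,\qquad\|G_\Gamma'(X^{(0)})^{-1}\|\le C, \tag{4.4}$$

and in the ball of radius $r/2$ about $X^{(0)}$,

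$$\|G_\Gamma'(X)-G_\Gamma'(\tilde X)\|\le C\,\omega(\|X-\tilde X\|). \tag{4.5}$$

*Proof.* Let $S:=\nabla_\Gamma n$, $\kappa:=\operatorname{tr}S$ and $j(x,t):=\det(I+tS(x))$. Then

$$V_\Gamma(\xi)=\int_\Gamma\int_0^\xi j\,dt\,d\sigma,$$

$$W_\Gamma(\xi)=\int_\Gamma j(x,\xi)\sqrt{1+|(I+\xi S)^{-1}\nabla\xi|^2}\,d\sigma+\int_\Gamma\int_0^\xi g(x+tn)\,j\,dt\,d\sigma.$$

The area and volume integrands are smooth functions of $(S,\xi,\nabla\xi)$, and $\|S\|_{C^{0,1/2}}\le C$. Their contributions to $G_\Gamma$ have bounded second derivatives. The datum contributes the $L^\infty$ function $g(x+\xi n)j(x,\xi)$, which is controlled by Lemma 3.5(iv). This proves (4.5).

We have $G_\Gamma(X^{(0)})=(\kappa+g-z,0)$. On $\Gamma$,

$$z-\tilde g=\operatorname{div}p=|p|\kappa-\frac{\nu}{|p|}\,n\cdot\nabla\nu.$$

Since $\nu\le C\delta$, $|\nabla\nu|\le C$ and $|g-\tilde g|\le1/\gamma\le\delta^2$, the first bound in (4.4) follows.

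Let $L:=W_\Gamma-zV_\Gamma$. We use the dual variable to show that $0$ almost minimizes $L$. From $|p|\le1$ and the divergence theorem,

$$|\Gamma_\xi|\ge\int_\Gamma|p|\,d\sigma+\int\chi_\xi\,(u-\tilde g)\,dx.$$

By Lemma 3.5(ii), $\chi_\xi(u-z)\ge0$. Hence

$$L(\xi)\ge\int_\Gamma|p|\,d\sigma+\int\chi_\xi(g-\tilde g)\,dx\ge L(0)-C\delta^2. \tag{4.6}$$

The Hessian has the form $L''(0)(\zeta,\zeta)=\int_\Gamma(|\nabla\zeta|^2+q\zeta^2)\,d\sigma$ with $|q|\le C$. Let $\mu_1$ be the first eigenvalue of $-\Delta_\Gamma+q$, so that $|\mu_1|\le C$. Let $\psi$ be the positive eigenfunction with $\|\psi\|_{L^2}=1$. Since $\Gamma$ is connected, Lemma 3.5(i), the Harnack inequality and elliptic estimates give

$$\psi\ge c,\qquad\|\psi\|_{C^{1,1/2}}\le C.$$

By (4.5) and (4.6), for small $s>0$,

$$-C\delta^2\le L(s\psi)+L(-s\psi)-2L(0)\le s^2\mu_1+Cs^2\omega(s).$$

The choice $s=\sqrt\delta$ yields $\mu_1\ge-C\omega(\sqrt\delta)$.

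Now let $\zeta\in H^1(\Gamma)$ have mean value zero, and put $f:=\zeta/\psi$. Then $\int_\Gamma f\psi\,d\sigma=0$. The Poincaré inequality, whose constant is uniform by Lemma 3.5(i), gives

$$\int_\Gamma f^2\psi\,d\sigma=\min_{a\in\mathbb R}\int_\Gamma(f-a)^2\psi\,d\sigma\le C\int_\Gamma|\nabla f|^2\,d\sigma.$$

Therefore

$$L''(0)(\zeta,\zeta)=\int_\Gamma\psi^2|\nabla f|^2\,d\sigma+\mu_1\|\zeta\|_{L^2}^2\ge\big(c-C\omega(\sqrt\delta)\big)\|\zeta\|_{L^2}^2.$$

For large $\gamma_0$, and since $|q|\le C$, the form $L''(0)$ is thus uniformly $H^1$-coercive on functions of mean value zero.

Finally,

$$G_\Gamma'(X^{(0)})(\zeta,\lambda)=\Big(-\Delta_\Gamma\zeta+q\zeta-\lambda,\ \int_\Gamma\zeta\,d\sigma\Big).$$

By the Lax–Milgram lemma, this operator has a uniformly bounded inverse with values in $H^1(\Gamma)\times\mathbb R$. The $L^\infty$ and $C^{1,1/2}$ estimates for equations in divergence form [16, Theorems 8.17, 8.32 and 8.34] give the second bound in (4.4). □

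PROPOSITION 4.2 There is a constant $\rho\in(0,r/2)$ such that, for every steep contour, $G_\Gamma$ has exactly one zero $X_\Gamma^*=(\xi_\Gamma^*,\lambda_\Gamma^*)$ within distance $\rho$ of $X_\Gamma^{(0)}$. The iterates (4.3) are well-defined and stay in this ball. The errors $\varepsilon_k:=\sup_\Gamma\|X_\Gamma^{(k)}-X_\Gamma^*\|$, with the supremum taken over the contours of the bands, satisfy

$$\varepsilon_0\le C\delta,\qquad\varepsilon_{k+1}\le\min\{\tfrac12,\,C\omega(\varepsilon_k)\}\,\varepsilon_k. \tag{4.7}$$

In each band, $\xi_\Gamma^{(k)}$ and $w^{(k)}(\Gamma)$ depend continuously on the level $z$.

*Proof.* We omit the index $\Gamma$. By Lemma 4.1 we can choose $\rho$ such that

$$\|G'(X^{(0)})^{-1}(G'(X)-G'(X^{(0)}))\|\le\tfrac12\quad\text{for }\|X-X^{(0)}\|\le\rho.$$

For large $\gamma_0$, the map $X\mapsto X-G'(X^{(0)})^{-1}G(X)$ is then a contraction of this ball into itself. Its fixed point $X^*$ satisfies $\|X^*-X^{(0)}\|\le C\delta$.

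Throughout the ball, $\|G'(X)^{-1}\|\le C$. By (4.5), a Newton step turns an error $e$ into an error of at most $C\omega(e)e$. Enlarging $\gamma_0$ gives (4.7) by induction.

Since $u$ is smooth, the contours of a band can be parametrized smoothly over one of them. After this pull-back, $G$ and $G'$ depend continuously on $z$. The only term that needs comment is $n\cdot\nabla g(x+tn)$. It is continuous at the mirrors, because $n$ is tangent to them there by Lemma 3.5(iv). Continuity of the iterates follows by induction on $k$. □

### 4.3 Convergence to the unregularized solution

The following proposition is the reason why $\gamma$ need not tend to infinity.

PROPOSITION 4.3 For every $\tau$ there is an admissible set $\bar F_\tau$ such that $\bar E_\tau=\bar F_\tau[\xi^*]$.

*Proof.* If $\partial\bar E_\tau$ is empty, there is nothing to prove. Otherwise we proceed in four steps.

*Step 1: the boundary lies in the bands.* Let $f:=(|p-\bar p|^2+\nu^2)^{1/2}$. On $\partial\bar E_\tau$ the field $\bar p$ is the inner unit normal, and $f^2=2(\bar p-p)\cdot\bar p$. By (3.2),

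$$\int_{\partial\bar E_\tau}f^2\,d\sigma=2\int_{\bar E_\tau}(u-\bar y+g-\tilde g)\,dx\le C\gamma^{-1/2}.$$

The function $f$ is uniformly Lipschitz, and $\partial\bar E_\tau$ has bounded curvature. If $f=s$ at one boundary point, the integral is therefore at least $cs^{d+1}$. For large $\gamma_0$ we conclude that

$$|p-\bar p|+\nu\le C\gamma^{-1/(2d+2)}\le\delta\quad\text{on }\partial\bar E_\tau. \tag{4.8}$$

In particular, every contour that meets $\partial\bar E_\tau$ belongs to a band.

*Step 2: each component is a small graph over every contour that meets it.* Let $M$ be a component of $\partial\bar E_\tau$, let $x_0\in M$, and let $\Gamma$ be the contour through $x_0$. At a point $x'=x+tn(x)$ of $M\cap T_\Gamma$, (4.8), (3.3) and Lemma 3.5(i) give

$$|\bar p(x')-n(x)|\le C(\delta+|t|).$$

The gradient of the coordinate $t$ is $n(x)$, and $\bar p$ is normal to $M$. Along a unit speed curve in $M$ we thus have $|t'|\le C(\delta+|t|)$ as long as the curve stays in $T_\Gamma$. Now $t(x_0)=0$, and $M$ has bounded intrinsic diameter. Gronwall's inequality shows that

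$$M\subset\{|t|\le C\delta\},\qquad|\bar p-n|\le C\delta\quad\text{on }M.$$

The projection $M\to\Gamma$ is therefore a local diffeomorphism. It is onto because $M$ is compact and $\Gamma$ is connected. It is injective by (4.8) and Lemma 3.5(iii). Hence, for some $\xi\in C^1(\Gamma)$ with $|\xi|\le C\delta$,

$$M=\Gamma_\xi,\qquad\bar E_\tau\cap T_\Gamma=\{t>\xi(x)\}. \tag{4.9}$$

Let $\hat p(x):=\bar p(x+\xi(x)n(x))$, and let $\hat p_T$ be its component tangent to $\Gamma$. Orthogonality of $\bar p$ to $M$ means

$$\nabla\xi=-\frac{(I+\xi S)\,\hat p_T}{\hat p\cdot n}.$$

Since $|\hat p_T|\le C\delta$, we get $|\nabla\xi|\le C\delta$. Hence $\hat p$ and $\hat p_T$ are uniformly Lipschitz. By interpolation, $\|\hat p_T\|_{C^{0,1/2}}\le C\sqrt\delta$, and so

$$\|\xi\|_{C^{1,1/2}}\le C\sqrt\delta. \tag{4.10}$$

*Step 3: the volume can be matched.* Let $U$ be the $r/2$-neighborhood of $M$. For every choice of $x_0\in M$, the set $U$ lies in $T_\Gamma$ and contains the support of $\chi_\xi$. By (4.9) and Lemma 3.5(ii),

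$$V_\Gamma(\xi)=|U\cap\{u>u(x_0)\}|-|U\cap\bar E_\tau|.$$

This is continuous in $x_0$, because $\nabla u\neq0$ in $U$. If $x_0$ minimizes $u$ on $M$, then $\xi\ge0$ and $V_\Gamma(\xi)\ge0$. If $x_0$ maximizes $u$ on $M$, then $V_\Gamma(\xi)\le0$. Since $M$ is connected, some $x_0$ gives $V_\Gamma(\xi)=0$. Denote the corresponding contour and function by $\Gamma_M$ and $\xi_M$.

*Step 4: identification.* By (4.9), the tube of $\Gamma_M$ meets $\partial\bar E_\tau$ only in $M$. Contours belonging to different components are thus at distance at least $r-C\delta$. It follows that $\mathbf 1_{\bar E_\tau}+\sum_M\chi_{\xi_M}$ is the indicator of a set $\bar F_\tau$ with boundary $\bigcup_M\Gamma_M$ and inner normal $p/|p|$. This set is admissible, and deforming it by the functions $\xi_M$ gives $\bar E_\tau$.

As $\bar E_\tau$ minimizes $J_\tau$, (4.2) implies $W'_{\Gamma_M}(\xi_M)=\tau V'_{\Gamma_M}(\xi_M)$. Together with Step 3, this shows that $(\xi_M,\tau)$ is a zero of $G_{\Gamma_M}$. The level $z$ of $\Gamma_M$ satisfies

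$$|\tau-z|=|\bar y(x_0)-u(x_0)|\le C\gamma^{-1/(d+2)}.$$

By (4.10), for large $\gamma_0$ this zero lies within distance $\rho$ of $(0,z)$. Proposition 4.2 gives $\xi_M=\xi^*_{\Gamma_M}$. □

The one-dimensional problem makes the best choice of contours for all levels at once.

LEMMA 4.4 Problem $(P_k)$ has a unique solution $\varphi^{(k)}$. For almost every $\tau$, the set $F_\tau^{(k)}$ minimizes

$$J_\tau^{(k)}(F):=\sum_{\Gamma\subset\partial F}w^{(k)}(\Gamma)+\int_F(\tau-g)\,dx$$

among all admissible sets.

*Proof.* Let $I(\varphi)$ denote the second term in $(P_k)$. It is additive and positively homogeneous on $\mathcal C$. The values of $\varphi\in\mathcal C$ on a band lie between its values on two vertices, and the vertices have positive measure. Hence $\|\varphi\|_{L^\infty}$ and $|I(\varphi)|$ are bounded by a multiple of $\|\varphi\|_{L^2}$, and minimizing sequences are uniformly bounded. Helly's theorem and the continuity of $w^{(k)}$ give a minimizer. It is unique by strict convexity.

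By optimality, $Q(\varphi):=I(\varphi)+\int(\varphi^{(k)}-g)\varphi\,dx$ is nonnegative on $\mathcal C$. It vanishes at $\varphi^{(k)}$ and at the constants. The sets $F^{(k)}_\tau$ are admissible, and the layer cake formula gives

$$\int_{\mathbb R}Q(\mathbf 1_{F_\tau^{(k)}})\,d\tau=Q(\varphi^{(k)})=0.$$

So the integrand vanishes for almost every $\tau$. For such $\tau$ and every admissible $F$,

$$J_\tau^{(k)}(F)\ge\int_F(\tau-\varphi^{(k)})\,dx\ge\int_{F_\tau^{(k)}}(\tau-\varphi^{(k)})\,dx=J_\tau^{(k)}(F_\tau^{(k)}).\qquad\square$$

We can now prove the main result.

THEOREM 4.5 Let $\Omega\subset\mathbb R^d$ be a box with $2\le d\le7$, let $\alpha=1$, and let $g\in C^1(\bar\Omega)$ satisfy (2.1). There are constants $\gamma_0$ and $C$, depending only on $\Omega$, $\Lambda$ and $\omega$, such that the following holds for every $\gamma\ge\gamma_0$ and every regularized solution. The algorithm is well-defined, the errors $\varepsilon_k$ tend to zero Q-superlinearly according to (4.7), and

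$$J(y^{(k)})-J(\bar y)\le C\varepsilon_k,\qquad\|y^{(k)}-\bar y\|_{L^\infty}\le C\varepsilon_k^{1/(d+1)}. \tag{4.11}$$

In particular, $y^{(k)}$ converges R-superlinearly to the solution of (P).

*Proof.* The boundary contour of $F^{(k)}_\tau$ in each band depends monotonically on $\tau$. By Proposition 4.2, the family $E^{(k)}_\tau$ is therefore jointly measurable, and $y^{(k)}$ is well-defined.

Since $V_\Gamma(\xi^*_\Gamma)=0$, we have

$$|V_\Gamma(\xi_\Gamma^{(k)})|+|w^{(k)}(\Gamma)-W_\Gamma(\xi_\Gamma^*)|\le C\varepsilon_k.$$

An admissible set has at most $C$ boundary contours. For almost every $\tau\in(-R,R)$, (4.2), Lemma 4.4 and Proposition 4.3 thus give

$$J_\tau(E_\tau^{(k)})\le J_\tau^{(k)}(F_\tau^{(k)})+C\varepsilon_k\le J_\tau^{(k)}(\bar F_\tau)+C\varepsilon_k\le J_\tau(\bar E_\tau)+C\varepsilon_k. \tag{4.12}$$

Integrate over $\tau$ and use (2.4), which is an equality for $\bar y$. This proves the energy estimate.

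By (3.5) and (4.12),

$$\int_{E_\tau^{(k)}\triangle\bar E_\tau}|\bar y-\tau|\,dx\le C\varepsilon_k.$$

The boundary of $E^{(k)}_\tau$ consists of graphs of bounded slope and height at most $C\delta$ over contours at mutual distance at least $r$. Hence $|E^{(k)}_\tau\cap B(x,s)|\ge cs^d$ for $x\in E^{(k)}_\tau$ and $s\le1$. The same holds for the complement.

Suppose that $x\in E^{(k)}_\tau$ and $s:=\tau-\bar y(x)>0$. Then $s\le4\Lambda$, and $\bar y\le\tau-s/2$ on $B(x,s/(4\Lambda))$. It follows that $s^{d+1}\le C\varepsilon_k$. The same argument applies to the complement. With $s_k:=C\varepsilon_k^{1/(d+1)}$ we obtain

$$\{\bar y>\tau+s_k\}\subset E_\tau^{(k)}\subset\{\bar y\ge\tau-s_k\}.$$

Inserting this into (2.3) gives $|y^{(k)}-\bar y|\le s_k$. □

The same proof shows that step (iii), carried out with $\xi^*$ in place of $\xi^{(k)}$, returns $\bar y$ exactly.

### 4.4 Global complexity

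Since $\gamma_0$ is uniform in the data, so is the cost of step (i).

COROLLARY 4.6 Let $\Omega$ be a box with $2\le d\le7$, let $0<\theta\le1$, and let $\|g/\alpha\|_{C^{1,\theta}(\bar\Omega)}\le\Lambda$. There are constants $\gamma_0$, $N_0$ and $C$, depending only on $\Omega$, $\theta$ and $\Lambda$, such that step (i) with $\gamma=\gamma_0$ takes at most $N_0$ Newton steps and

$$\|y^{(k)}-\bar y\|_{L^\infty}\le C\alpha\,2^{-(1+\theta)^k}.$$

Accuracy $\alpha\epsilon$, with $0<\epsilon<1$, is thus reached with at most

$$N_0+\big\lceil\log_{1+\theta}\log_2(C/\epsilon)\big\rceil$$

linear problems and one problem $(P_k)$. For $\theta=1$ the convergence is R-quadratic.

*Proof.* Rescale to $\alpha=1$ and take $\omega(t)=t+\Lambda t^\theta$. By (4.7), $\varepsilon_{k+1}\le C_1\varepsilon_k^{1+\theta}$ for some $C_1\ge1$. Enlarge $\gamma_0$ until $C_1^{1/\theta}\varepsilon_0\le2^{-(d+1)}$. Induction gives $\varepsilon_k\le2^{-(d+1)(1+\theta)^k}$. Now apply (4.11), and Lemma 3.2 with $N_0:=N(\gamma_0)$. □

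REMARK 4.7 Problem $(P_k)$ involves no partial differential equation. By Lemma 4.4, each of its level sets is found by labelling the finitely many vertices and minimizing a continuous function of one variable on each edge that is cut. Since $\Omega$ is simply connected, the graph becomes a tree when mirror images are identified. Discrete problems of this kind are solved by direct methods; see [22].

## 5. Applications

### 5.1 Denoising with degenerate data

The following example shows which degeneracies Theorem 4.5 allows. Let $a\in C_c^\infty(0,l_1)$ satisfy $0\le a\le1$, with $a=1$ on a closed interval $I$. Let $b$ be smooth and nondecreasing, with $b'$ supported in $I$. For $g(x)=b(x_1)-a'(x_1)$, identity (2.2) shows that $\bar y=b(x_1)$, with dual solution $a(x_1)e_1$.

All dual solutions have the same flux through the cross sections of $\Omega$. Hence they all have unit length wherever $x_1\in I$. On the other hand, the zero set of $b'$ in $I$ can be any closed set that contains the endpoints. So there may be infinitely many plateaus, and strict complementarity may fail on a set of positive measure for every dual solution. Across such a plateau, the boundary of a level set can be translated without changing $J_\tau$, so it is not strictly stable either.

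Corollary 4.6 nevertheless gives R-quadratic convergence. Its constants are uniform over any bounded set of $C^{1,1}$ perturbations of $g$, including perturbations that depend on all variables.

### 5.2 Deblurring with arbitrary square integrable data

For $\alpha,\beta>0$ and $y_d\in L^2(\Omega)$, consider the following model of the type studied in [19]:

$$\text{minimize}\quad\frac12\|Ky-y_d\|_{L^2}^2+\frac\beta2\|y\|_{L^2}^2+\alpha\int_\Omega|Dy|. \tag{5.1}$$

We assume that $K\in\mathcal L(L^2(\Omega))$ and that $K^*$ maps $L^2(\Omega)$ boundedly into $C^{1,\theta}(\bar\Omega)$ for some $\theta\in(0,1]$. This holds for convolution with a $C^2$ kernel, such as a Gaussian.

COROLLARY 5.1 Let $\Omega$ be a box with $2\le d\le7$. Under the above assumptions, (5.1) can be solved to accuracy $\epsilon$ in $L^2(\Omega)$ with $O(\log(1/\epsilon)\log\log(1/\epsilon))$ linear problems, together with $O(\log(1/\epsilon))$ one-dimensional problems and applications of $K$ and $K^*$.

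*Proof.* Let $\mathcal S$ be the solution operator of (P) with weight $\alpha/\beta$. As a proximal map, it is monotone and nonexpansive in $L^2$. The solution of (5.1) is $\mathcal S(\beta^{-1}K^*\bar v)$, where $\bar v$ is the zero of

$$T(v):=v-y_d+K\mathcal S(\beta^{-1}K^*v).$$

This operator is strongly monotone with constant $1$ and Lipschitz with constant $L_T=1+\|K\|^2/\beta$. Hence $v\mapsto v-L_T^{-2}T(v)$ is a contraction.

Start from $v=0$ and evaluate $\mathcal S$ with error at most $\epsilon\le1$. The iterates stay bounded, and they come within $O(\epsilon)$ of $\bar v$ after $O(\log(1/\epsilon))$ steps. The data $\beta^{-1}K^*v$ remain bounded in $C^{1,\theta}(\bar\Omega)$, so Corollary 4.6 applies to every evaluation with the same constants. □

The outer iteration here converges only linearly. We do not claim a superlinear rate for (5.1).

## 6. Extensions

Two directions remain open.

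The first concerns the class of problems. Our proofs use boxes, scalar unknowns and continuously differentiable data, for which the solution has no jumps. They do not cover discontinuous data, where the Lipschitz bound on the dual variable can fail [4]. Nor do they cover the Bingham problems of [12], in which the viscous term couples different level sets.

The second concerns implementation. The results are statements in function space, with exact solution of the linear problems and of $(P_k)$. The threshold $\gamma_0$ is uniform but not explicit, because the curvature bound in Theorem 3.3 comes from a compactness argument. A computable test for $\gamma\ge\gamma_0$, an analysis of the discretized method and numerical experiments are not given here.
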